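# Learning Deterministic Büchi Automata from Rejecting Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Michaliszyn and Otop: deterministic Büchi automata can be learned in polynomial time from membership, equivalence and loop-index queries, and the learned automaton is no larger than the target. The proof uses an ordinary observation table, whose entries say whether a finite word leads the target to a given rejecting cycle. Each counterexample then adds a state or makes a state rejecting. Consequently, $2n$ equivalence queries suffice for a target with $n$ states, whereas the original bound is cubic. The argument also covers LimSup and LimInf automata.

## 1 Introduction

In active learning, an algorithm reconstructs a hidden automaton by questioning a teacher. For finite words, Angluin's $L^*$ algorithm [2] does this in polynomial time with membership and equivalence queries. Infinite words are harder. A deterministic Büchi automaton (DBA) may need several states that accept the same language, and membership queries cannot tell such states apart.

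**The framework.** Michaliszyn and Otop [7] let the learner also ask for the *loop index* of an ultimately periodic word, that is, the number of letters the target reads before it enters its final cycle. They proved that DBA can then be learned in polynomial time [7, Theorem 12].

**Results.** We prove this theorem again, with the same teacher and the same bound on the size of the output. The proof relies on no earlier result. It consists of a pigeonhole fact and three short lemmas:

- two queries decide whether a finite word leads to a given rejecting cycle (Lemma 3);
- every counterexample has a short prefix on which the hypothesis is wrong about such a cycle (Lemma 4);
- recording this error adds a state or makes a state rejecting (Lemma 5).

**Paper organization.** Sections 2–4 fix the notation, compare the proof with earlier work and state the problem. The proof occupies Sections 5 and 6. Section 7 contains extensions.

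## 2 Preliminaries

**Automata and runs.** A DBA $\mathcal A$ over a finite alphabet $\Sigma$ has finitely many states, an initial state and a total transition function. Each state is either *accepting* or *rejecting*. We write $\mathcal A[u]$ for the state reached on a finite word $u$. An infinite word is accepted if $\mathcal A[u]$ is accepting for infinitely many of its prefixes $u$.

An *$\omega$-generator* is a pair $(x,y)$ of finite words in which $y$ is primitive, i.e., nonempty and not a power of a shorter word. It represents $xy^\omega$. A *rotation* of $y$ is a word $y_2y_1$ with $y=y_1y_2$. Rotations of primitive words are primitive. If $u$ is a prefix of $xy^\omega$ and $|u|\ge|x|$, then $xy^\omega=uv^\omega$ for some rotation $v$ of $y$.

**The loop index.** Let $q_0q_1\dots$ be the run of $\mathcal A$ on an ultimately periodic word $a_1a_2\dots$. The *loop index* is the least $j\ge0$ such that the sequence $(q_i,a_{i+1})_{i\ge j}$ is periodic from its first term.

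**Fact 1.** *Let $\mathcal A$ have at most $n$ states. Its loop index on $xy^\omega$ is at most $|x|+n|y|$. The states it visits infinitely often are exactly the states $\mathcal A[u]$, where $u$ is a prefix of $xy^\omega$ with*

$$|x|+n|y|\le |u|<|x|+2n|y|. \tag{1}$$

*Proof.* We have $\mathcal A[xy^i]=\mathcal A[xy^j]$ for some $0\le i<j\le n$. After $|x|+i|y|$ letters, the run and the word both repeat with period $(j-i)|y|\le n|y|$. □

## 3 Related work and technical motivations

With membership and equivalence queries alone, weak DBA can be learned in polynomial time [6, 1]. Learners for larger classes work with families of DFA [3, 5], which may be exponentially larger than the target. Returning a smallest DBA in polynomial time would imply P = NP, because DBA minimisation is NP-complete [10].

The closest work is [7]. Our comparisons refer to that text; its journal version [8] was not available to us. The proof in [7] classifies words by membership answers and numerical loop indices, and selects transitions from a relation of possible transitions. Given a counterexample, it runs a saturation procedure, which builds automata from successive witness sets. An analysis of their runs shows that the resulting automaton is correct on the counterexample. Progress may consist only in losing one possible transition, which leads to a cubic bound on the number of rounds.

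**Our proof in this context.** We do not require the next hypothesis to be correct on the counterexample. It is enough to find one error of the *current* hypothesis on a *finite* word, and to treat it as in DFA learning. This removes the relation of possible transitions, the saturation procedure and the analysis of the refined automaton on infinite words. The table entries become single bits.

Several ingredients are borrowed. From [7] come the rule that a state is rejecting once it is seen on a rejecting cycle, and the idea of pairing prefixes of a counterexample with known periods. The same rule appears in passive learning [4]. Observation tables are due to Angluin [2]. Adding all suffixes of a word as tests follows Maler and Pnueli [6], and the chain of equivalences in Lemma 5 is that of Rivest and Schapire [9]. For weak DBA, Alluwayma et al. [1] also compare a word with its representative on a stored period, and obtain a linear number of equivalence queries.

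## 4 Framework

The teacher holds a target DBA $\mathcal T$ with $n$ states. The learner knows $\Sigma$ but not $n$, and may ask:

- *membership queries*: does $\mathcal T$ accept the word represented by a given $\omega$-generator?
- *loop-index queries*: what is the loop index of $\mathcal T$ on such a word?
- *equivalence queries*: does a given DBA $\mathcal H$ accept the same language as $\mathcal T$? If not, the teacher supplies a *counterexample*, an $\omega$-generator of a word accepted by exactly one of them.

**Problem 2** ([7, Problem 2])**.** *Using these queries, find a DBA that is equivalent to $\mathcal T$ and has at most $n$ states.*

The problem constrains the language and the size of the output, but not its loop indices.

## 5 Theory

For an $\omega$-generator $(u,v)$, let $R(u,v)$ be the statement

$$\mathcal T\text{ rejects }uv^\omega\text{, and its loop index on }uv^\omega\text{ is at most }|u|.$$

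One membership query and one loop-index query decide $R(u,v)$. We use these two kinds of queries for nothing else.

**Lemma 3.** *$R(u,v)$ holds if and only if, for some $k\ge1$, the path labelled $v^k$ from $\mathcal T[u]$ returns to $\mathcal T[u]$ and contains no accepting state. In particular,*

*(a) $R(u,v)$ depends only on $\mathcal T[u]$ and $v$, and*

*(b) $R(u,v)$ fails if $\mathcal T[u]$ is accepting.*

*Proof.* If there is such a path, the run on $uv^\omega$ repeats it forever after reading $u$, so $R(u,v)$ holds. Conversely, assume $R(u,v)$. From position $|u|$ on, the run has some period $k$, and hence also period $k|v|$. Thus the path labelled $v^k$ returns to $\mathcal T[u]$. A rejecting run repeats this path forever, so it contains no accepting state. □

### 5.1 Automata based on tables

Let $E$ be a finite set of $\omega$-generators, called *tests*. The *row* of a finite word $u$ is the vector of truth values $(R(ur,v))_{(r,v)\in E}$. A *table* is a pair $(S,E)$, where $S$ is a set of finite words that contains $\epsilon$ and whose rows are pairwise distinct. Adding tests keeps the rows distinct. By Lemma 3(a), words that reach the same state of $\mathcal T$ have the same row. Therefore every table satisfies

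$$|S|\le n. \tag{2}$$

A table is *closed* if, for all $s\in S$ and $a\in\Sigma$, some word of $S$ has the same row as $sa$. To *close* a table, add words $sa$ that violate this condition to $S$, one at a time. The process stops by (2).

Put $V=\{v\mid(\epsilon,v)\in E\}$. A closed table defines a DBA $\mathcal H$, the *hypothesis*:

- its set of states is $S$, and its initial state is $\epsilon$;
- the $a$-successor of $s$ is the word of $S$ with the same row as $sa$;
- a state $s$ is rejecting if and only if $R(s,v)$ holds for some $v\in V$.

### 5.2 Improving the automata

Each state $\mathcal H[u]$ is itself a word, so $R$ applies to it. We call an $\omega$-generator $(u,v)$ a *defect* of $\mathcal H$ if one of the following holds:

- **(D1)** $R(u,v)$ is true, but $\mathcal H[u]$ is accepting;
- **(D2)** $R(u,v)$ is false, but $R(\mathcal H[u],v)$ is true.

**Lemma 4.** *If $(x,y)$ is a counterexample to $\mathcal H$, then $\mathcal H$ has a defect $(u,v)$ such that $u$ is a prefix of $xy^\omega$, $|u|<|x|+2n|y|$, and $v$ is a rotation of $y$ or belongs to $V$.*

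*Proof.* By (2), Fact 1 applies to both $\mathcal T$ and $\mathcal H$.

Suppose that $\mathcal H$ accepts $xy^\omega$ and $\mathcal T$ rejects it. Choose a prefix $u$ satisfying (1) such that $\mathcal H[u]$ is accepting. Write $xy^\omega=uv^\omega$, where $v$ is a rotation of $y$. The loop index of $\mathcal T$ on this word is at most $|u|$, so $R(u,v)$ is true. This is (D1).

Suppose that $\mathcal T$ accepts $xy^\omega$ and $\mathcal H$ rejects it. Choose a prefix $u$ satisfying (1) such that $\mathcal T[u]$ is accepting. The state $\mathcal H[u]$ is visited infinitely often, so it is rejecting. Hence $R(\mathcal H[u],v)$ is true for some $v\in V$. By Lemma 3(b), $R(u,v)$ is false. This is (D2). □

**Lemma 5 (Progress).** *Let $(u,v)$ be a defect of $\mathcal H$. Add the test $(r,v)$ for every suffix $r$ of $u$, including $\epsilon$, and close the table. Then rejecting states remain rejecting, and either $S$ grows or an accepting state becomes rejecting.*

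*Proof.* Rejecting states remain rejecting because $V$ loses no element.

Assume that $S$ does not grow. The new $a$-successor of a state $s$ agrees with $sa$ on all the old tests, so it is the old $a$-successor. Thus the transitions are unchanged. Write $u=a_1\dots a_\ell$ and $s_i=\mathcal H[a_1\dots a_i]$. For $1\le i\le\ell$, the words $s_{i-1}a_i$ and $s_i$ agree on the test $(a_{i+1}\dots a_\ell,v)$, that is,

$$R(s_{i-1}\,a_i\dots a_\ell,\;v)\iff R(s_i\,a_{i+1}\dots a_\ell,\;v).$$

Since $s_0=\epsilon$, these equivalences give $R(u,v)\Leftrightarrow R(\mathcal H[u],v)$. This excludes (D2), so (D1) holds. Hence $\mathcal H[u]$ was accepting and $R(\mathcal H[u],v)$ is true. As $v$ now belongs to $V$, this state becomes rejecting. □

## 6 Algorithm

**Algorithm 1.** Start with $S=\{\epsilon\}$ and $E=\emptyset$, and repeat:

1. Close the table and build its hypothesis $\mathcal H$.
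2. Ask an equivalence query. If $\mathcal H$ is correct, return it. Otherwise let $(x,y)$ be the counterexample.
3. Go through the prefixes $u$ of $xy^\omega$ by increasing length, until $(u,v)$ is a defect for some $v$ that is a rotation of $y$ or belongs to $V$.
4. Add $(r,v)$ to $E$ for every suffix $r$ of $u$.

The algorithm never refers to $n$. Every period it uses is a rotation of a period supplied by the teacher, so its membership and loop-index queries are about $\omega$-generators.

**Example 6.** Let $\mathcal T$ have states $0,1,2$, where $0$ is initial and only $2$ is accepting. The letter $a$ leads to $0$, and $b$ leads from $i$ to $\min(i+1,2)$. Thus $\mathcal T$ accepts the words with infinitely many occurrences of $bb$.

The first hypothesis accepts everything. The counterexample $(\epsilon,a)$ is itself a defect, and yields $S=\{\epsilon,b\}$. The second hypothesis accepts the words with infinitely many $b$'s. The counterexample $(\epsilon,ab)$ gives the defect $(ab,ab)$, and the new test $(\epsilon,ab)$ separates $b$ from $bb$. The third hypothesis is isomorphic to $\mathcal T$.

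### 6.1 Complexity and correctness

Consider the number of states of $\mathcal H$ plus the number of its rejecting states. By (2), it lies between $1$ and $2n$. After every counterexample, step 3 finds a defect by Lemma 4, and this number increases by Lemma 5. Hence the algorithm stops after at most $2n$ equivalence queries. Its output is equivalent to $\mathcal T$ by step 2, and has at most $n$ states by (2).

Let $m\ge1$ bound $|x|+|y|$ over all counterexamples. Each round adds at most one word to $V$. By Lemma 4, step 3 therefore examines at most $2nm$ prefixes, each with at most $2n+m$ periods, and step 4 adds at most $2nm$ tests. So $|E|\le4n^2m$, and step 1 compares at most $n(|\Sigma|+1)$ rows of this length. Each word added to $S$ extends an earlier one by a letter, so the words of $S$ are shorter than $n$. Thus $R$ is evaluated polynomially many times, on words of length $O(nm)$. We have proved the theorem of Michaliszyn and Otop in the following form.

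**Theorem 7.** *Given membership, equivalence and loop-index queries for a DBA $\mathcal T$ with $n$ states, Algorithm 1 returns an equivalent DBA with at most $n$ states. It asks at most $2n$ equivalence queries and runs in time polynomial in $n$, $|\Sigma|$ and the length of the longest counterexample.*

## 7 Extensions

### 7.1 Limit supremum and limit infimum automata

In a deterministic LimSup automaton $\mathcal T$, each state $q$ has an integer weight $\gamma(q)$. The value $\mathcal T(\alpha)$ of an infinite word $\alpha$ is the largest weight seen infinitely often; for LimInf it is the smallest. Membership queries return values, and equivalence means equality of all values. Our argument also gives [7, Theorem 14].

**Theorem 8.** *Deterministic LimSup and LimInf automata can be learned with the three kinds of queries in time polynomial in the size of the target and of the teacher's answers. If the target has $n$ states and $k$ distinct weights, the output has at most $n$ states and $n(k+1)$ equivalence queries suffice.*

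*Proof.* Negating the weights reduces LimInf to LimSup. Let $\rho(u,v)=\mathcal T(uv^\omega)$ if the loop index on $uv^\omega$ is at most $|u|$, and $\rho(u,v)=\infty$ otherwise. As in Lemma 3, $\rho(u,v)$ is finite exactly when a power of $v$ labels a cycle at $\mathcal T[u]$, and it is then the largest weight on that cycle. So it depends only on $\mathcal T[u]$ and $v$, and is at least $\gamma(\mathcal T[u])$.

Fill the table with $\rho$ in place of $R$. Give a state $s$ the weight $g(s)=\min_{v\in V}\rho(s,v)$, where $\min\emptyset=\infty$. When submitting or returning $\mathcal H$, replace $\infty$ by $0$. This affects only words $\alpha$ with $\mathcal H(\alpha)=\infty$, so every counterexample $\alpha=xy^\omega$ still satisfies $\mathcal H(\alpha)\ne\mathcal T(\alpha)$.

Call $(u,v)$ a defect if $\rho(u,v)<g(\mathcal H[u])$ or $\rho(u,v)>\rho(\mathcal H[u],v)$. Lemma 4 remains true:

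- If $\mathcal H(\alpha)>\mathcal T(\alpha)$, choose a prefix $u$ satisfying (1) with $g(\mathcal H[u])=\mathcal H(\alpha)$, and a rotation $v$ of $y$ with $\alpha=uv^\omega$. Then $\rho(u,v)=\mathcal T(\alpha)<g(\mathcal H[u])$.
- If $\mathcal H(\alpha)<\mathcal T(\alpha)$, choose a prefix $u$ satisfying (1) with $\gamma(\mathcal T[u])=\mathcal T(\alpha)$. Since $g(\mathcal H[u])\le\mathcal H(\alpha)<\infty$, some $v\in V$ satisfies $\rho(\mathcal H[u],v)\le\mathcal H(\alpha)<\mathcal T(\alpha)\le\rho(u,v)$.

If adding the tests does not enlarge $S$, the chain in Lemma 5 gives $\rho(u,v)=\rho(\mathcal H[u],v)$. The defect is then of the first kind, so the weight of $\mathcal H[u]$ drops. Weights never rise, and each drops at most $k$ times. Hence there are at most $n-1+nk$ counterexamples, and the time bound follows as in Section 6.1. □

### 7.2 Co-Büchi and parity automata

As observed in [7], two further cases follow. Deterministic co-Büchi automata reduce to DBA by complementation. Deterministic parity automata can be learned as LimSup automata, provided that membership queries return the largest priority seen infinitely often.

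### 7.3 A variant of the loop index

Our definition of the loop index matches the verbal definition and Example 1 of [7]. The formula given there has $i>j$ in place of $i\ge j$. Problem 2 is solvable in polynomial time under that reading too.

Indeed, let $\mathcal T'$ be $\mathcal T$ with a fresh initial state that has the same successors as the old one. The teacher's answer plus one is then the loop index of $\mathcal T'$ in our sense, so we can learn $\mathcal T'$. If the result has $n+1$ states, the map $s\mapsto\mathcal T'[s]$ is a bijection, and it preserves transitions by Lemma 3(a). In that case $\epsilon$ has no incoming transition, and some other state has the same successors. Make that state initial and delete $\epsilon$.

## 8 Conclusions and future work

Once the learner can recognise a rejecting cycle of the target, DBA can be learned with the same table as finite automata. The only step specific to infinite counterexamples is the two-case argument of Lemma 4. It relies on the fact that every state of a rejecting cycle is rejecting. Rabin and Streett conditions have no such state-by-state rule, and it would be interesting to find a notion of defect for them.
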